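\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Ie}{I_{\beta|\gamma}}

\title{\scshape Efficient distributed inference under heterogeneity with a sublinear number of parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $K$ sites hold $n$ observations each. The sites share a parameter of dimension $p$, and each has its own nuisance parameter of dimension $q$. Duan, Ning and Chen showed that a distributed estimator attains the Cram\'er--Rao bound when $p$ and $q$ are fixed and $K$ grows more slowly than $n$. Later methods allow more sites but keep the dimensions fixed. We let all four indices grow. For concave analytic likelihoods we attain the bound whenever $p+Kq=o(Kn)$ and $\log K=o(n)$. No sparsity is assumed, and $p$ may be far larger than the sample size of any site. With $N=Kn$, the algorithm uses $O(\log N)$ rounds, in which a site exchanges $pN^{o(1)}$ numbers in total. It needs no density ratio between sites. We give non-asymptotic bounds on the bias and variance, which also cover finitely smooth models, and we construct Wald confidence regions. For logistic regression with unknown site-specific covariate distributions, we prove that the condition $p+Kq=o(Kn)$ is both sufficient and necessary. If it fails, the bound cannot be attained uniformly even from the pooled data.

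\bigskip
\noindent\emph{KEY WORDS}: Distributed inference; efficient score; growing dimension; incidental parameters; $U$-statistics
\end{abstract}

Research networks combine evidence from hospitals that cannot exchange patient records. A common model for such networks has a parameter $\beta\in\R^p$ shared by all $K$ sites and a nuisance parameter $\gamma_j\in\R^q$ for each site. Health records supply many exposures and many confounders, so both $p$ and $q$ can be large. One reason to form a network is to estimate more effects than the $n$ patients of a single site could support.

For identically distributed sites, \citet{wang} and \citet{jordan} recover the accuracy of the pooled likelihood by exchanging gradients. \citet{duan} extended this approach to site-specific nuisance parameters, using the efficient score and a density ratio adjustment. Their Theorem 3 shows that the resulting estimator is asymptotically normal and efficient when $p,q$ are fixed and $K=Cn^a$ with $a<1$. They list as a direction for further work the case in which a dimension exceeds the sample size.

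The restriction on $K$ comes from the incidental parameter bias of \citet{neyman}, and it can be relaxed. \citet{li} studied projected scores for this purpose. \citet{gu} obtained an efficient distributed estimator for $K=o(n^2)$. \citet{bjw} allow $K=o(n^k)$ for any fixed $k$ through higher-order orthogonality, with nuisance parameters of bounded dimension, and \citet{bjnw} construct such orthogonal moments outside likelihood models.

A separate literature treats one sample of size $n$ and a parameter of growing dimension $d$. The jackknife gives valid inference for $Z$-estimators when $d^{3/2}$ is small compared with $n$ \citep{lin}. Functionals of smoothness $s$ can be estimated efficiently when $d=o(n^{1-1/s})$ \citep{zhou,kl}. \citet{ck} reach $d\log^2n=o(n)$ for analytic functionals of a mean, including linear regression coefficients. These results do not cover the network problem. Each $\gamma_j$ enters only a fraction $1/K$ of the pooled observations, so the regularity constants of the standardized pooled model grow with $K$. Applying them site by site is impossible once $p>n$.

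In this paper we show that efficient distributed inference is possible as soon as
\begin{equation}\label{eps}
\eps=\frac pN+\frac{q+\log N}{n}\longrightarrow0,\qquad N=Kn .
\end{equation}
Apart from the requirement $\log K=o(n)$, this says that the number of parameters, $p+Kq$, is of smaller order than the number of observations. Theorem 3 proves the result for concave analytic likelihoods and gives a version for finite smoothness. Theorem 4 proves it for logistic regression, and shows that neither $p=o(N)$ nor $q=o(n)$ can be weakened. To our knowledge, no earlier estimator is known to be efficient in this range, with or without a communication constraint.

The construction uses two known ideas. The first is to remove bias by estimating a Taylor polynomial with $U$-statistics \citep{robins,zhou,kl,ck}. Our expansion of the root of an estimating equation is related to the rooted-tree expansion of \citet{bjnw}. The second is colour coding \citep{alon}, which we use to evaluate a $U$-statistic of all the sites with short messages. The main new step is the variance bound. It reduces the $U$-statistic to a polynomial in complex Gaussian variables, and controls that polynomial by stopping a Brownian motion. This avoids logarithmic losses, and it avoids uniform convergence in $\beta$ within a site, which fails when $p>n$.

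\section{The efficient score approach in fixed dimensions}

Let $Y_{ij}$, for $i\le n$ and $j\le K$, be independent with densities $f_j(y;\theta_j^*)$, where $\theta_j^*=(\beta^*,\gamma_j^*)\in\R^d$, $d=p+q$ and $p,q\ge1$. The function $f_j$ need only be known up to a factor free of $\theta$, such as a covariate density. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Subscripts $\beta$ and $\gamma$ denote blocks. Put $\ell_j(y)=\nabla\log f_j(y;\theta_j^*)$, $I^{(j)}=\E\{\ell_j(Y_{1j})\ell_j(Y_{1j})^\top\}$ and
\[
\Ie^{(j)}=I^{(j)}_{\beta\beta}-I^{(j)}_{\beta\gamma}(I^{(j)}_{\gamma\gamma})^{-1}I^{(j)}_{\gamma\beta},
\qquad \Ie=\frac1K\sum_{j=1}^K\Ie^{(j)} .
\]
The Cram\'er--Rao bound for $\beta$ is $\Ie^{-1}/N$. It is the covariance matrix of $\Ie^{-1}S$, where
\begin{equation}\label{score}
S=\frac1N\sum_{j=1}^K\sum_{i=1}^n\big\{\ell_{j\beta}(Y_{ij})-I^{(j)}_{\beta\gamma}(I^{(j)}_{\gamma\gamma})^{-1}\ell_{j\gamma}(Y_{ij})\big\}
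\end{equation}
is the efficient score.

In the method of \citet{duan}, the sites evaluate their parts of \eqref{score} at initial estimates. One site then approximates the dependence on $\beta$ by reweighting its own data. The resulting estimator is close to the pooled maximum likelihood estimator and inherits its bias, which grows with the dimension. For example, in normal linear regression with $q$ site-specific coefficients, the maximum likelihood estimator of a common variance has relative bias $-q/n$. Inference based on it therefore requires $Kq^2=o(n)$. A second difficulty arises when $p>n$, because a site can then estimate neither $\beta$ nor the matrix $I^{(j)}_{\beta\gamma}$ in \eqref{score}.

\section{Block-debiased efficient score method for growing dimensions}

Fix integers $2\le s\le T$ and put $L=2T$. Each site sets aside a pilot sample of $n_0\le n/2$ observations and divides the rest, the main sample, into $L$ blocks of equal size. The pilot samples provide initial estimates $\bar\theta_j=(\bar\beta,\bar\gamma_j)$, an estimate $A_j$ of $(I^{(j)}_{\gamma\gamma})^{-1}$ and an estimate $A$ of $\Ie^{-1}$. Write $\delta_j^*=\theta_j^*-\bar\theta_j$. A prime on $\E$, var or cov denotes conditioning on the pilot samples.

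Site $j$ uses a \emph{working score} $\psi_j(y;\delta)=\sum_{k=0}^{s-1}\psi_{jk}(y;\delta)\in\R^d$, where $\psi_{jk}$ is a homogeneous polynomial of degree $k$ in $\delta=(b,c)\in\R^p\times\R^q$. The default choice is the Taylor polynomial of $\delta\mapsto\nabla\log f_j(y;\bar\theta_j+\delta)$. Let $\hat g_j^{(l)}(\delta)$ be the average of $\psi_j(Y_{ij};\delta)$ over block $l$, and let $g_j=\E'\hat g_j^{(l)}$. The $K$-tuples $g=(g_j)$ and $\hat g^{(l)}=(\hat g^{(l)}_j)$ belong to the finite-dimensional space $\mathcal V$ of $K$-tuples of polynomial maps $\R^d\to\R^d$ of degree less than $s$.

Suppose first that $g$ were known. Since $g_j(\delta_j^*)$ is nearly zero, we could find $\beta^*-\bar\beta$ by an approximate Newton iteration. For $h\in\mathcal V$ let $D_j(h)=\partial_c h_{j\beta}(0)$, a $p\times q$ matrix. For $x=(b,c_1,\dots,c_K)$ define $\Phi_h=(\Phi_h^0,\Phi_h^1,\dots,\Phi_h^K)$ by
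\begin{align}
\Phi_h^0(x)&=b+\frac AK\sum_{j=1}^K\big\{h_{j\beta}(b,c_j)+D_j(h)A_jh_{j\gamma}(b,c_j)\big\},\label{phi0}\\
\Phi_h^j(x)&=c_j+A_jh_{j\gamma}(b,c_j).\label{phij}
\end{align}
The expression in braces is an efficient score in which $-D_j(h)$ takes the place of $I^{(j)}_{\beta\gamma}$. Thus no initial estimate of that matrix is needed. The equation $x=z\Phi_h(x)$ has a formal solution $\sum_{t\ge1}z^tx_t(h)$, where
\begin{equation}\label{rec}
x_t(h)=(b_t,c_{1t},\dots,c_{Kt})(h)=[z^{t-1}]\,\Phi_h\Big(\sum_{k<t}z^kx_k(h)\Big)
\end{equation}
and $[z^{k}]$ extracts a coefficient. We shall see that $Q(g)$ is very close to $\beta^*-\bar\beta$, where
\[
Q(h)=\sum_{t=1}^Tb_t(h).
\]
The map $\Phi_h$ has degree two in $h$. By induction $x_t(h)$ has degree at most $2t$, so $Q$ is a polynomial of degree at most $L$. It can therefore be estimated without bias from $L$ independent blocks.

To compute the unbiased estimate, introduce commuting symbols $\omega_1,\dots,\omega_L$ with $\omega_l^2=0$. They generate an algebra of dimension $2^L$, with basis $\omega_J=\prod_{l\in J}\omega_l$ for $J\subseteq\{1,\dots,L\}$. Put $\hat g^\omega=\sum_l\omega_l\hat g^{(l)}$. For a polynomial $P$ on $\mathcal V$ of degree at most $L$, write
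\begin{equation}\label{sharp}
P(\hat g^\omega)=\sum_J\omega_JP_J,\qquad P^\sharp=\sum_J\frac{(L-|J|)!}{L!}\,P_J .
\end{equation}
The relations $\omega_l^2=0$ delete every product that uses a block twice. Our estimator is
\[
\tilde\beta=\bar\beta+Q^\sharp .
\]

\begin{algorithm}[h]
\caption{Block-debiased efficient score estimator}
\begin{algorithmic}[1]
\STATE Obtain $\bar\beta,\bar\gamma_j,A,A_j$ from the pilot samples; set $h=\hat g^\omega$ and $b_0=0$
\FOR{$t=1$ to $T$}
\STATE Site $j$ substitutes $b=\sum_{1\le k<t}z^kb_k$ and $c_j=\sum_{1\le k<t}z^kc_{jk}$ in \eqref{phi0} and \eqref{phij}
\STATE Site $j$ stores $c_{jt}$, the coefficient of $z^{t-1}$ in \eqref{phij}
\STATE Site $j$ sends to Site 1 the coefficient $m_{jt}$ of $z^{t-1}$ in the braces of \eqref{phi0}
\STATE Site 1 broadcasts $b_t=b_{t-1}+AK^{-1}\sum_jm_{jt}$
\ENDFOR
\STATE Expand $\sum_{t\le T}b_t=\sum_J\omega_JQ_J$ and output $\tilde\beta=\bar\beta+\sum_JQ_J\,(L-|J|)!/L!$
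\end{algorithmic}
\end{algorithm}

\begin{remark}
Every message is a $p$-vector over the algebra, and so consists of $4^Tp$ real numbers. The nuisance estimates never leave their sites. The matrix $A$ need not be formed, since Lemma \ref{pilot} applies it to a vector through $O\{\log(1/\eps)\}$ exchanges of $p$ numbers. We shall take $T$ of order $\log N/\log(1/\eps)$, so that $4^T=N^{o(1)}$.
\end{remark}

\section{Main results}

Throughout, $M\ge2$ is fixed, and $C$ denotes constants that depend only on $M$. Limits are taken as $n\to\infty$, and $K,p,q$ and the model may all depend on $n$. We first give conditions that apply to any choice of initial estimators. In them, $r>0$ is nonrandom, $\mathcal E$ is an event determined by the pilot samples, and $Y$ is a new observation from site $j$.

\begin{assumption}[Information]
For all $j$ and unit vectors $u$, $\E\ell_j(Y)=0$ and $\|u^\top\ell_j(Y)\|_{L_4}\le M$. The eigenvalues of $I^{(j)}_{\gamma\gamma}$ and of $\Ie$ are at least $1/M$.
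\end{assumption}

\begin{assumption}[Initial estimators]
On $\mathcal E$, for all $j$,
\[
|\delta_j^*|\le r,\qquad\|A_j-(I^{(j)}_{\gamma\gamma})^{-1}\|\le r,\qquad\|A-\Ie^{-1}\|\le r .
\]
\end{assumption}

\begin{assumption}[Working score]
On $\mathcal E$ and conditionally on the pilot samples, for all $j$, all $k<s$ and all unit vectors $u,v$,
\begin{gather*}
\|u^\top\psi_{jk}(Y;v)\|_{L_2}\le M^{k+1},\qquad
\|u^\top\{\psi_j(Y;0)-\ell_j(Y)\}\|_{L_2}\le r,\\
\|\nabla g_j(0)+I^{(j)}\|\le r,\qquad |g_j(\delta_j^*)|\le r^s .
\end{gather*}
\end{assumption}

The moment conditions concern one direction at a time, so $M$ need not grow with the dimension. Assumption 1 does not require $\beta$ to be identified at any one site. Let $S'$ be the average \eqref{score} taken over the main samples only, and put
\[
\eps_T=\frac pN+\frac{q+\log K+T}{n}.
\]

\begin{theorem}
There is a constant $C$ with the following property. Suppose that Assumptions 1--3 hold and $r+\eps_T\le1/C$. Then, on $\mathcal E$, the remainder $\Delta=\tilde\beta-\beta^*-\Ie^{-1}S'$ satisfies
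\[
|\E'\Delta|\le Cr^s+(Cr)^{T/4},\qquad
\|\mathrm{cov}'(\Delta)\|\le\frac{C(r^{1/2}+\eps_T)}{N}.
\]
\end{theorem}

The constant does not depend on $s$ or $T$. The bias thus decreases geometrically with the order of the correction, while the order enters the variance bound only through $T/n$. The next theorem turns this into a limit distribution.

\begin{theorem}
Suppose that Assumptions 1--3 hold, that $\pr(\mathcal E)\to1$, and that $r$, $\eps_T$, $n_0/n$ and $Nr^{2s}$ tend to zero. If $r^T\le N^{-3}$, then the following hold.
\begin{enumerate}
\item[(i)] For any nonrandom unit vectors $a\in\R^p$,
\[
a^\top(\tilde\beta-\beta^*-\Ie^{-1}S)=o_P(N^{-1/2}),\qquad
|\tilde\beta-\beta^*-\Ie^{-1}S|=o_P\{(p/N)^{1/2}\}.
\]
\item[(ii)] For fixed $k$ and any nonrandom $k\times p$ matrices $U$ of rank $k$,
\begin{gather*}
N^{1/2}(U\Ie^{-1}U^\top)^{-1/2}U(\tilde\beta-\beta^*)\to_d\mathcal N(0,\mathrm{Id}_k),\\
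N(\tilde\beta-\beta^*)^\top U^\top(UAU^\top)^{-1}U(\tilde\beta-\beta^*)\to_d\chi^2_k .
\end{gather*}
\end{enumerate}
\end{theorem}

For fixed $p$ and $U=\mathrm{Id}_p$, part (ii) gives the same limits as Theorems 3 and 4 of \citet{duan}. It remains to produce the initial estimators with little communication. For this we use conditions on the model alone.

\begin{assumption}[Concavity]
Each $\theta_j^*$ lies in a known compact convex set $\Theta=\mathcal B\times\mathcal G$ of diameter at most $M$. The function $\log f_j(y;\cdot)$ is concave and twice continuously differentiable near $\Theta$. For $\theta\in\Theta$ and unit vectors $u,v$, the variables $u^\top\nabla\log f_j(Y;\theta)$ and $u^\top\nabla^2\log f_j(Y;\theta)v$ have sub-exponential norm at most $M$. The matrix $I^{(j)}(\theta)=-\E\nabla^2\log f_j(Y;\theta)$ is $M$-Lipschitz in $\theta$ and has eigenvalues at least $1/M$. Finally, $\E\ell_j(Y)=0$ and $I^{(j)}(\theta_j^*)=I^{(j)}$.
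\end{assumption}

\begin{assumption}[Smoothness of order $s$]
The function $\log f_j(y;\cdot)$ has $s+1$ continuous derivatives. For $\theta\in\Theta$, unit vectors $u,v$ and $0\le k\le s$,
\[
\|\nabla^{k+1}\log f_j(Y;\theta)[u,v,\dots,v]\|_{L_2}\le M^{k+1}k!\,.
\]
\end{assumption}

We call the model \emph{analytic} if Assumption 5 holds for all $s$ with the same $M$. Our main theorem is as follows.

\begin{theorem}
Suppose that Assumption 4 holds and $\eps\to0$, and put $r=\eps^{1/2}\log^2(1/\eps)$. Suppose also that either
\begin{enumerate}
\item[(a)] the model is analytic, or
\item[(b)] Assumption 5 holds for a fixed $s\ge2$, and $Nr^{2s}\to0$.
\end{enumerate}
Let $T_0=\lceil3\log N/\log(1/r)\rceil$. Take $s=T=T_0$ in case (a), and $T=\max(s,T_0)$ in case (b). Then Algorithm 1, with the default working score and the initial estimators of Lemma \ref{pilot}, satisfies conclusions (i) and (ii) of Theorem 2. The whole procedure takes $O(\log N)$ rounds, and each site exchanges $pN^{o(1)}$ numbers with Site 1. If $\eps\le N^{-\kappa}$ for a fixed $\kappa>0$, that number is $O(p\log N)$.
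\end{theorem}

\begin{remark}
For fixed $p$ and $q$, case (b) allows $K=n^a$ for every $a<s-1$. With $s=2$ this is the range of \citet{duan}. The two sets of assumptions are not nested. We use concavity, only to construct the initial estimators, and we impose no condition on density ratios. Case (a) allows, for example, $K=n^{5}$ sites with $q=n/\log\log n$ and $p=n^{6}/\log\log n$.
\end{remark}

\begin{remark}
Normal linear regression with known variance and well-conditioned sub-Gaussian covariates falls under case (a). So does a natural exponential family on a set $\Theta$ of bounded diameter, if its sufficient statistic has well-conditioned covariance and uniformly sub-exponential centred marginals throughout $\Theta$. Indeed, the centred cumulant generating function is then bounded on a complex ball of fixed radius, and Cauchy's inequality gives Assumption 5. Section 5 treats logistic regression.
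\end{remark}

\section{Reduce the communication to one round}

If $p=o(n)$, interaction can be avoided at the cost of sending a $p\times p$ matrix. Site $j$ runs Algorithm 1 alone, as a network with one site, but with $s$ and $T$ chosen from the total sample size $N$. It sends its estimate $\tilde\beta_j$, together with the Schur complement $\Omega_j$ for $\beta$ of its pilot information matrix. As in \citet{gu}, these are combined with matrix weights:
\[
\tilde\beta_{\rm one}=\Big(\sum_j\Omega_j\Big)^{-1}\sum_j\Omega_j\tilde\beta_j .
\]

\begin{corollary}
Suppose that Assumption 4 holds, that the model is analytic, and that $p+q+\log K=o(n)$. With the local initial estimators and tuning given in the proof, $\tilde\beta_{\rm one}$ satisfies conclusions (i) and (ii) of Theorem 2, with $A=(K^{-1}\sum_j\Omega_j)^{-1}$.
\end{corollary}

\section{Logistic regression and sharpness of the conditions}

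The numerical work of \citet{duan} concerns logistic regression. In this section $Y$ denotes the binary response, and $W=(X,Z)\in\R^p\times\R^q$ denotes the covariates. At site $j$,
\[
\pr(Y=1\mid W)=\sigma(X^\top\beta^*+Z^\top\gamma_j^*),\qquad \sigma(t)=e^t/(1+e^t).
\]
Let $\mathcal P$ be the class of such models in which $|\beta^*|\le M$, $|\gamma_j^*|\le M$ and, at every site,
\[
\E\exp\{(u^\top W)^2/M^2\}\le2,\qquad \E(u^\top W)^2\ge1/M\qquad(|u|=1).
\]
The covariate distributions are unknown and need not overlap. An intercept is allowed.

The poles of $\sigma$ make the default working score unsuitable when $s$ grows. We use a multiplicative form of the residual, familiar from doubly robust estimation \citep{tan}. With $\bar\mu=\sigma(W^\top\bar\theta_j)$, set
\begin{equation}\label{logit}
\psi_j(Y,W;\delta)=W\Big\{Y(1-\bar\mu)-(1-Y)\bar\mu\sum_{k=0}^{s-1}\frac{(W^\top\delta)^k}{k!}\Big\}.
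\end{equation}
Let $\beta_1^*$ be the first coordinate of $\beta^*$, and let $V=(\Ie^{-1})_{11}$.

\begin{theorem}
Suppose that $\log K=o(n)$.
\begin{enumerate}
\item[(a)] If $(p+Kq)/N\to0$, then Algorithm 1 with the working score \eqref{logit} and the tuning of Theorem 3(a) satisfies all the conclusions of Theorem 3, uniformly over $\mathcal P$.
\item[(b)] If $\liminf(p+Kq)/N>0$, then there is a constant $t_0$ such that all estimators $\hat\beta_1$ based on the pooled data satisfy
\[
\liminf_{n\to\infty}\ \sup_{\mathcal P}\ V^{-1}\,\E\min\{N(\hat\beta_1-\beta_1^*)^2,\,4t_0^2\}>1 .
\]
\end{enumerate}
Hence an estimator with $(N/V)^{1/2}(\hat\beta_1-\beta_1^*)\to_d\mathcal N(0,1)$ uniformly over $\mathcal P$ exists if and only if $p+Kq=o(Kn)$.
\end{theorem}

\section{Discussion}

In logistic regression with $\log K=o(n)$, our distributed estimator attains the Cram\'er--Rao bound for exactly those dimensions in which some pooled estimator does. Several questions remain. The factor $4^T$ in the message length is subpolynomial, but our tuning makes it very large at realistic sample sizes, and we have not studied the method numerically. When $K$ grows faster than every power of $n$, the messages may even be longer than the local data. Corollary 1 avoids this only for $p=o(n)$. It would be useful to know whether $O(p\log N)$ numbers suffice throughout \eqref{eps}. Our lower bound concerns the two dimensions, and does not address the condition on $\log K$ or the condition in Theorem 3(b). It does show that attaining the bound when $q$ is of order $n$ or larger requires further structure, such as sparsity.

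\newpage
\begin{center}{\Large Supplementary Material}\end{center}

\section*{Appendix A: theoretical lemmas}

We use four standard facts. The first three follow from Theorems 8.1.6, 5.2.2 and 2.8.1 and Section 4.4 of \citet{versh}, and the fourth from Theorem 5.10 of \citet{janson}.
\begin{enumerate}
\item[(F1)] Let a continuous process be indexed by a subset of a ball of constant radius in $\R^k$. Suppose that its value at one point has sub-Gaussian norm at most $v$, and that its increments have sub-Gaussian norm at most $v$ times the distance. Then its supremum in absolute value exceeds $Cv(k+y)^{1/2}$ with probability at most $2e^{-y}$.
\item[(F2)] A $v$-Lipschitz function of a standard normal vector exceeds its mean by more than $Cvy^{1/2}$ with probability at most $2e^{-y}$.
\item[(F3)] Consider $m$ independent centred vectors in $\R^k$, or symmetric $k\times k$ matrices, whose linear or quadratic forms in unit vectors have bounded sub-exponential norm. The norm of their average exceeds $C[\{(k+y)/m\}^{1/2}+(k+y)/m]$ with probability at most $2e^{-y}$.
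\item[(F4)] A real or complex polynomial $F$ of degree at most $L$ in Gaussian variables satisfies $\|F\|_{L_4}^2\le3^L\|F\|_{L_2}^2$.
\end{enumerate}

In Lemmas S.1--S.4 we suppose that Assumptions 1--3 hold, and we fix pilot samples in $\mathcal E$. All polynomials are extended to complex arguments, and $\mathcal V_{\mathbb C}$ is the complexification of $\mathcal V$. Transposes are taken without conjugation. Put $\rho=1/(16eM)$, and write $\av{y_j}=(K^{-1}\sum_j|y_j|^2)^{1/2}$. For $h\in\mathcal V_{\mathbb C}$ define
\[
\|h\|_*=\sup\av{\,|u^\top h_{j\beta}(b,c_j)|+|h_{j\gamma}(b,c_j)|\,},
\]
where the supremum is over complex $u,b,c_1,\dots,c_K$ with $|u|\le1$, $|b|\le\rho$ and $|c_j|\le\rho$. Note that $u$ and $b$ are the same at all sites.

Let $\bar g=L^{-1}\sum_l\hat g^{(l)}$. Since the sites are independent, there is a real linear map $w=(w_1,\dots,w_K)\mapsto G^w\in\mathcal V$ such that $G^w_j$ depends only on $w_j$, and $G^w$ has the covariance of $\bar g$ when $w$ is real standard normal. We extend it complex-linearly. A standard complex normal vector has independent real and imaginary parts, each with covariance $\mathrm{Id}/2$.

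\begin{lemma}\label{gauss}
(a) Every linear functional $\lambda$ on $\mathcal V_{\mathbb C}$ satisfies $\E'|\lambda(\bar g-g)|^2=\sup_{|w|\le1}|\lambda(G^w)|^2$. On the complex ball $|\delta|\le2\rho$, the map $g_j$ and its first two derivatives have norm at most $C$. On the same ball, $G^w_j$ and its first two derivatives have norm at most $C|w_j|n^{-1/2}$. In particular $\|G^w\|_*\le C|w|N^{-1/2}$.

(b) If $w$ is standard complex normal and $y\ge0$, then
\[
\pr\big[\|G^w\|_*>C\{q/n+(p+y)/N\}^{1/2}\big]\le e^{-y}.
\]
\end{lemma}

\begin{lemma}\label{ustat}
Let $P$ be a real polynomial on $\mathcal V$ of degree at most $L$. Write $P(g+h)=\sum_kP_k(h)$ with $P_k$ homogeneous of degree $k$. Then $\E'P^\sharp=P(g)$ and, for standard complex normal $w$,
\[
\mathrm{var}'\{P^\sharp-P_1(\bar g-g)\}\le\sum_{k=2}^Le^k\,\E|P_k(G^w)|^2 .
\]
\end{lemma}

The next lemma uses a tapered version of the recursion \eqref{rec}. Let $\phi_t=\min\{1,(2-t/T)_+\}$, and let $\mathcal T$ be the operator that multiplies the coefficient of $z^t$ by $\phi_t$. The equation
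\begin{equation}\label{taper}
\tilde x=\mathcal T\{z\Phi_h(\tilde x)\}
\end{equation}
determines, one coefficient at a time, a polynomial $\tilde x(z;h)=(\tilde b,\tilde c_1,\dots,\tilde c_K)$ of degree at most $2T$ in $z$. Its coefficients are polynomials in $h$, and they equal $x_t(h)$ for $t\le T$. We write $\partial_h$ for the derivative in the direction $h\in\mathcal V_{\mathbb C}$.

\begin{lemma}\label{det}
There are constants $C_0\ge1$ and $0<\eta_0\le1/(12C_0)$ with the following property. Let $r^{1/4}\le\eta\le\eta_0$ and $R=1/(6C_0\eta)\ge2$. Call $G\in\mathcal V_{\mathbb C}$ \emph{regular} if $\tilde x=\tilde x(\cdot\,;g+G)$ satisfies, for all $|z|\le R$ and all $j$,
\begin{align}
&\|G\|_*\le\eta^4,\tag{R1}\\
&\sup_{|c|\le\rho/2}|G_{j\gamma}(\tilde b(z),c)|\le\eta^4,\tag{R2}\\
&|\tilde b(z)|\le\eta^3,\qquad|\tilde c_j(z)|\le\eta^2.\tag{R3}
\end{align}
(a) If $G$ is regular, then (R3) holds with both bounds halved, and $|\partial_h\tilde b(z;g+G)|\le\|h\|_*/\eta$ for $|z|\le R$ and all $h$.

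(b) The element $G=0$ is regular. Moreover,
\[
|\bar\beta+Q(g)-\beta^*|\le C(r^s+R^{-T}),\qquad|\partial_hQ(g)-\lambda_0(h)|\le C\eta\|h\|_*,
\]
where $\lambda_0(h)=\Ie^{-1}K^{-1}\sum_j\{h_{j\beta}(0)-I^{(j)}_{\beta\gamma}(I^{(j)}_{\gamma\gamma})^{-1}h_{j\gamma}(0)\}$.
\end{lemma}

\begin{lemma}\label{stop}
Suppose that $r\le\eta_0^4$. Let $P=a^\top Q$ for a real unit vector $a$. In the notation of Lemma \ref{ustat},
\[
\E|P_k(G^w)|^2\le C(C\eps_T)^{k-1}/N\qquad(1\le k\le L).
\]
\end{lemma}

\begin{lemma}\label{pilot}
Suppose that Assumption 4 holds and $\eps\to0$. From $O\{n/\log(1/\eps)\}$ observations per site one can construct initial estimators with
\[
\max_j|\delta_j^*|+\max_j\|A_j-(I^{(j)}_{\gamma\gamma})^{-1}\|+\|A-\Ie^{-1}\|=O_P\{\eps^{1/2}\log(1/\eps)\}
\]
and $\bar\theta_j\in\Theta$. The construction takes $O\{\log(1/\eps)\}$ rounds of $p$ numbers per site. So does each multiplication of a vector by $A$.
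\end{lemma}

\section*{Appendix B: proofs of the theorems and the corollary}

\subsection*{Proof of Theorem 1}
By Lemma \ref{ustat}, $\E'\Delta=\bar\beta+Q(g)-\beta^*$. Lemma \ref{det}(b) with $\eta=r^{1/4}$ gives the bound on the bias.

Let $a$ be a unit vector and $P=a^\top Q$. Then $a^\top(\Delta-\E'\Delta)$ is the sum of the three centred terms
\[
P^\sharp-P(g)-P_1(\bar g-g),\qquad(P_1-a^\top\lambda_0)(\bar g-g),\qquad a^\top\{\lambda_0(\bar g-g)-\Ie^{-1}S'\}.
\]
By Lemmas \ref{ustat} and \ref{stop}, the first has variance at most $CN^{-1}\sum_{k\ge2}e^k(C\eps_T)^{k-1}\le C\eps_T/N$. By Lemmas \ref{det}(b) and \ref{gauss}(a), the second has variance at most $C\eta^2/N=Cr^{1/2}/N$. The third is a centred average of at least $N/2$ independent terms $u_j^\top\{\psi_j(Y_{ij};0)-\ell_j(Y_{ij})\}$ with $|u_j|\le C$. By Assumption 3 its variance is at most $Cr^2/N$. \hfill$\square$

\subsection*{Proof of Theorem 2}
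For large $n$ we have $(Cr)^{T/4}\le r^{T/5}\le N^{-3/5}$. Theorem 1 therefore gives $\E'(a^\top\Delta)^2=o(1/N)$ on $\mathcal E$, uniformly in unit vectors $a$. If $S''$ is the efficient score averaged over the pilot samples, then $S-S'=(n_0/n)(S''-S')$. Hence $\E\{a^\top\Ie^{-1}(S-S')\}^2\le Cn_0/(nN)$. This proves the first claim in (i). Summing the two bounds over an orthonormal basis proves the second.

In (ii) we may assume that $U$ has orthonormal rows, since a change of basis of the row space rotates the first statistic and leaves the second unchanged. The vector $U\Ie^{-1}S$ is an average of $N$ independent centred terms with bounded fourth moments. Its covariance is $U\Ie^{-1}U^\top/N$, and the eigenvalues of $U\Ie^{-1}U^\top$ lie in $[M^{-2},M]$. Lyapunov's theorem and (i) give the normal limit. The second limit follows because $\|UAU^\top-U\Ie^{-1}U^\top\|\le r$ on $\mathcal E$. \hfill$\square$

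\subsection*{Proof of Theorem 3}
Assumption 4 implies Assumption 1 with a larger constant. For the default working score, the first bound in Assumption 3 is part of Assumption 5. Taylor's formula with integral remainder and the identity $\E\ell_j=0$ give
\[
\|u^\top\{\psi_j(Y;0)-\ell_j(Y)\}\|_{L_2}\le M^2|\delta_j^*|,\quad
\|\nabla g_j(0)+I^{(j)}\|\le M|\delta_j^*|,\quad
|g_j(\delta_j^*)|\le(M^2|\delta_j^*|)^s .
\]
The errors in Lemma \ref{pilot} are $o_P(r)$. Thus Assumptions 2 and 3 hold on an event whose probability tends to one.

Since $\eps\ge1/n$ and $\eps\to0$, we have $T_0\ge2$ for large $n$, and $T=O\{\log N/\log(1/\eps)\}=o(\log N)$. Therefore $\eps_T\le2\eps$ for large $n$. Fewer than $L=o(n)$ observations are left over when the blocks are formed. We count them in the pilot sample, so that $n_0=o(n)$. We have $r^T\le N^{-3}$ by the choice of $T$, and in case (a) this implies $Nr^{2s}\to0$. Hence Theorem 2 applies.

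Each of the $T$ iterations involves one exchange of $4^Tp$ numbers and $4^T$ multiplications by $A$, which can be done in parallel. By Lemma \ref{pilot}, the total is $O\{T\log(1/\eps)\}=O(\log N)$ rounds with messages of at most $4^Tp$ numbers. Finally $4^T=N^{o(1)}$, and $T$ is bounded if $\eps\le N^{-\kappa}$. \hfill$\square$

\subsection*{Proof of Corollary 1}
Replace $\eps$ by $(d+\log N)/n$ in the definitions of $r$, $s$ and $T$ and in the proof of Lemma \ref{pilot}. At each site, apply Step 2 of that proof to the whole vector $\theta_j$. Then compute $\hat H^{(j)}$ as in Step 3, and put $\Omega_j=\hat H^{(j)}_{\beta|\gamma}$. The local algorithm uses $A_j=(\hat H^{(j)}_{\gamma\gamma})^{-1}$ and uses $\Omega_j^{-1}$ in place of $A$. By (F3) with $k=d$ and $y=\log N$, the errors of all these estimates are $o_P(r)$, uniformly in $j$. As in the proof of Theorem 3, with probability tending to one, Theorem 1 with $K=1$ applies at all sites. It gives
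\[
\tilde\beta_j-\beta^*=(\Ie^{(j)})^{-1}S_j'+\Delta_j,\qquad|\E'\Delta_j|=o(N^{-1/2}),\qquad\|\mathrm{cov}'(\Delta_j)\|=o(1/n),
\]
uniformly in $j$, where $S'_j$ is the mean efficient score in the main sample of site $j$. Hence
\[
\tilde\beta_{\rm one}-\beta^*-\Ie^{-1}S'=\frac1K\sum_j\big[\{A\Omega_j(\Ie^{(j)})^{-1}-\Ie^{-1}\}S_j'+A\Omega_j\Delta_j\big].
\]
The summands are conditionally independent, and the matrices in braces have norm at most $Cr$. The right side thus has conditional mean $o(N^{-1/2})$ and conditional covariance of norm $o(1/N)$. The proof of Theorem 2 now applies. \hfill$\square$

\subsection*{Proof of Theorem 4}
\emph{Part (a).} Consider any sequence of models in $\mathcal P$, and let $\mathcal B$ and $\mathcal G$ be the balls of radius $M$. The score is $W\{Y-\sigma(W^\top\theta)\}$ and the Hessian is $-\sigma'(W^\top\theta)WW^\top$. The tail and Lipschitz conditions in Assumption 4 follow, with a larger constant, from sub-Gaussianity. For a large constant $B$, the Cauchy--Schwarz inequality gives
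\[
u^\top I^{(j)}(\theta)u\ge\sigma'(B)\big\{M^{-1}-\|u^\top W\|_{L_4}^2\,\pr(|W^\top\theta|>B)^{1/2}\big\}\ge\sigma'(B)/(2M).
\]
So Assumption 4 holds, and Lemma \ref{pilot} applies.

We next check Assumption 3 for \eqref{logit}. We have $\psi_j(Y,W;0)=W(Y-\bar\mu)$ and, by H\"older's inequality,
\[
\|u^\top\psi_{jk}(Y,W;v)\|_{L_2}\le\|u^\top W(v^\top W)^k\|_{L_2}/k!\le\{C(k+1)^{1/2}\}^{k+1}/k!\le C^{k+1}.
\]
Put $t=W^\top\delta_j^*$ and $\mu=\sigma(W^\top\theta_j^*)$. Then $|\mu-\bar\mu|\le|t|$ and $\nabla g_j(0)=-\E'\{(1-\mu)\bar\mu WW^\top\}$. The second and third quantities in Assumption 3 are therefore at most $C|\delta_j^*|$. The logistic model gives $\mu(1-\bar\mu)=(1-\mu)\bar\mu e^t$, so
\[
|u^\top g_j(\delta_j^*)|\le\E'\{|u^\top W|\,|t|^se^{|t|}\}/s!\le(C|\delta_j^*|)^s .
\]
The rest of the proof of Theorem 3(a) is unchanged. The sequence of models was arbitrary, so the conclusions hold uniformly.

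\medskip
\emph{Part (b).} There is a fixed $\kappa\in(0,1]$ such that, for each large $n$, either $q\ge\kappa n$ or $p-1\ge\kappa N$. In the first case, call each site a group, put $\nu=n$ and $k=\min(q,n)$, and let the group's vector $\zeta$ consist of the first $k$ coordinates of $\gamma_j^*$. In the second case, form a single group, put $\nu=N$ and $k=\min(p-1,N)$, and let $\zeta=(\beta^*_2,\dots,\beta^*_{k+1})$. In both cases $\kappa\nu\le k\le\nu$. Set all coefficients other than $\beta_1^*$ and the vectors $\zeta$ to zero, and let all covariates be independent uniform signs. Within a group the linear predictors are
\[
t_i=\beta_1^*x_i+v_i^\top\zeta,\qquad x_i\in\{\pm1\},\quad v_i\in\{\pm1\}^k,\quad i\le\nu .
\]
Choose a prior under which $N^{1/2}\beta_1^*/t_0$ and the coordinates of all the vectors $k^{1/2}\zeta$ are independent, with density $\cos^2(\pi u/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$. For large $n$ the prior is supported in $\mathcal P$. Expectations below include the prior.

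We first evaluate $\E V$. Let $\iota(\zeta)=\E\{\sigma'(v_1^\top\zeta)\mid\zeta\}$ and $\iota_0=\E\iota(\zeta)$. Both lie in $[1/C,1/4]$. If $\beta_1^*=0$, the first row of every $I^{(j)}$ vanishes off the diagonal, and $1/V$ is the average of $\iota(\zeta)$ over the groups. The information matrices are Lipschitz and well conditioned, so this remains true up to $o(1)$ on the support of the prior. By the symmetry of the signs, setting a coordinate $\zeta_l$ to zero changes $\iota(\zeta)$ by at most $C\zeta_l^2\le C/k$. The Efron--Stein inequality gives $\mathrm{var}\{\iota(\zeta)\}\le C/k\to0$. Hence
\begin{equation}\label{EV}
\E V=1/\iota_0+o(1),\qquad \E\sigma'(t_i)=\iota_0+o(1).
\end{equation}

Let $\check\beta_1$ be the projection of $\hat\beta_1$ onto $[-t_0N^{-1/2},t_0N^{-1/2}]$. Then $N(\check\beta_1-\beta_1^*)^2$ is at most the truncated loss in the theorem. In each group put $a=(\lambda/\nu)\sum_ix_iv_i$, where $\lambda=\iota_0/11$. Condition on the covariates. Let $\Xi$ be the derivative of the log joint density of the parameters and responses, in the direction with component $1$ for $\beta_1^*$ and $-a$ for each $\zeta$. Integration by parts gives $\E\{(\check\beta_1-\beta_1^*)\Xi\}=1$. As in the van Trees inequality \citep{gill}, it follows that $\E(\check\beta_1-\beta_1^*)^2\ge1/\E\Xi^2$, where
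\[
\E\Xi^2=\frac{\pi^2N}{t_0^2}+\frac N\nu\Big[\sum_{i\le\nu}\E\{\sigma'(t_i)(x_i-a^\top v_i)^2\}+\pi^2k\,\E|a|^2\Big].
\]
The vectors $x_lv_l$ with $l\ne i$ are centred and independent of $(t_i,x_i,v_i)$. Therefore
\[
\E\{\sigma'(t_i)x_ia^\top v_i\}=\frac{\lambda k}\nu\E\sigma'(t_i),\qquad
\E(a^\top v_i)^2=\frac{\lambda^2\{k^2+(\nu-1)k\}}{\nu^2}\le\frac{2\lambda^2k}\nu,\qquad
\E|a|^2=\frac{\lambda^2k}\nu .
\]
Using $\sigma'\le1/4$, $k\le\nu$ and $1/2+\pi^2<11$, we obtain
\[
\frac{\E\Xi^2}N\le\frac{\pi^2}{t_0^2}+\iota_0-\frac k\nu(2\lambda\iota_0-11\lambda^2)+o(1)
\le\iota_0-\frac{\kappa\iota_0^2}{22}+o(1)
\]
when $t_0$ is a large constant. The supremum in the theorem is at least $N\E(\check\beta_1-\beta_1^*)^2/\E V$. By \eqref{EV}, this is at least $(1-\kappa\iota_0/22)^{-1}-o(1)$, which proves (b).

For the last assertion, $V$ is bounded above and away from zero on $\mathcal P$. Uniform convergence to $\mathcal N(0,1)$ would therefore make the upper limit of the supremum in (b) at most one. If $(p+Kq)/N$ does not tend to zero, this contradicts (b) along a subsequence. \hfill$\square$

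\section*{Appendix C: proofs of the lemmas}

\subsection*{Proof of Lemma \ref{gauss}}
(a) If $\lambda(G^w)=\sum_i\alpha_iw^i$ in the coordinates $w^i$ of $w$, both sides of the first identity equal $\sum_i|\alpha_i|^2$.

For a real unit vector $u$, the polarization inequality bounds the symmetric $k$-linear form of the $L_2$-valued polynomial $u^\top\psi_{jk}(Y;\cdot)$ by $e^kM^{k+1}$. Separating real and imaginary parts gives, for complex $|u|\le1$ and $|\delta|\le4\rho$,
\[
\|u^\top\psi_j(Y;\delta)\|_{L_2}\le2M\sum_{k\ge0}(2eM|\delta|)^k\le4M .
\]
Hence $|g_j(\delta)|\le4M$ on this ball. The first identity, applied to $\lambda(h)=u^\top h_j(\delta)$, gives $|G_j^w(\delta)|\le C|w_j|n^{-1/2}$ there. Cauchy's inequality bounds the derivatives on $|\delta|\le2\rho$.

(b) For $\alpha=(b,u)$ with $|b|\le\rho$ and $|u|\le1$, let $X(\alpha)$ be the $K$-tuple of functions
\[
X_j(\alpha)(c,v)=u^\top G^w_{j\beta}(b,c)+v^\top G^w_{j\gamma}(b,c),\qquad|c|\le\rho,\ |v|\le1 .
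\]
Give such tuples the norm $\|X\|_\circ=\av{\sup_{c,v}|X_j(c,v)|}$. Then $\|G^w\|_*=\sup_\alpha\|X(\alpha)\|_\circ$.

By (a), $\{X_j(\alpha)-X_j(\alpha')\}(c,v)$ is a linear form in $w_j$ whose coefficient vector has length, and Lipschitz constant in $(c,v)$, at most $C|\alpha-\alpha'|n^{-1/2}$. The index $(c,v)$ has real dimension $4q$, so (F1) gives $\E\|X(\alpha)-X(\alpha')\|_\circ^2\le C|\alpha-\alpha'|^2q/n$. Also, $\|X(\alpha)-X(\alpha')\|_\circ$ is Lipschitz in $w$ with constant $C|\alpha-\alpha'|N^{-1/2}$. By (F2), with probability at least $1-2e^{-y}$,
\[
\|X(\alpha)-X(\alpha')\|_\circ\le C|\alpha-\alpha'|(q/n+y/N)^{1/2}.
\]
The same argument bounds $\|X(0)\|_\circ$ by $C(q/n+y/N)^{1/2}$.

Take $2^{-k}$-nets, $k\ge0$, of the set of $\alpha$, with at most $e^{Cp(k+1)}$ points. Link each point to a nearest point of the preceding net, and link the first net to $0$. Apply the displayed bound to the links at level $k$, with $y+C'p(k+1)$ in place of $y$, and treat $X(0)$ as belonging to level $0$. For a large constant $C'$ the failure probabilities sum to at most $e^{-y}$. Summing the bounds over $k$ proves (b). \hfill$\square$

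\subsection*{Proof of Lemma \ref{ustat}}
Suppose that $P$ is homogeneous of degree $k$, with symmetric multilinear form $\check P$. Then $P_J=k!\,\check P(\hat g^{(l)}:l\in J)$ if $|J|=k$, and $P_J=0$ otherwise. So $P^\sharp$ is the average of $\check P(\hat g^{(l)}:l\in J)$ over the sets of size $k$. It follows that, for any $P$, the quantity $P^\sharp$ is a symmetric function of $\hat g^{(1)},\dots,\hat g^{(L)}$ that is affine in each argument and equals $P$ on the diagonal. These properties determine it uniquely, by polarization. Expanding about $g$, with $\xi_l=\hat g^{(l)}-g$, we get
\[
P^\sharp=P(g)+\sum_{k=1}^L\binom Lk^{-1}\sum_{|J|=k}\check P_k(\xi_l:l\in J).
\]
The $\xi_l$ are independent and centred. The terms with different nonempty $J$ are therefore centred and uncorrelated, and those with $k=1$ add up to $P_1(\bar g-g)$.

Let $F_k$ be the Frobenius norm of the symmetric coefficient tensor of $w\mapsto P_k(G^w)$. Each $\xi_l$ has $L$ times the covariance of $\bar g$, so $\E'\check P_k(\xi_1,\dots,\xi_k)^2=L^kF_k^2$. For complex normal $w$, the monomials $\prod_i(w^i)^{k_i}$ are orthogonal with squared norms $\prod_ik_i!$. Hence $\E|P_k(G^w)|^2=k!F_k^2$. The $k$th term thus has variance
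\[
\binom Lk^{-1}L^kF_k^2=\E|P_k(G^w)|^2\prod_{i=0}^{k-1}\frac L{L-i}.
\]
The product is at most $k^k/k!\le e^k$. \hfill$\square$

\subsection*{Proof of Lemma \ref{det}}
Let $\mathcal D=\{x:|b|\le\eta^3,\ \max_j|c_j|\le\eta^2\}$ and $\|x\|_\eta=|b|+\eta\av{c_j}$. We take $\eta_0^2\le\rho/4$.

\emph{Step 1: pointwise bounds.} Suppose that $x\in\mathcal D$, $\|G\|_*\le\eta^4$ and $\sup_{|c|\le\rho/2}|G_{j\gamma}(b,c)|\le\eta^4$ for all $j$. Write $\Phi=\Phi_{g+G}(x)$. Let $\dot\Phi$ be its derivative when $x$ moves in the direction $\dot x=(\dot b,\dot c_1,\dots,\dot c_K)$ and $G$ moves in the direction $h$. We claim that, for a constant $C_0$,
\begin{equation}\label{point}
|\Phi^0|\le C_0\eta^4,\qquad|\Phi^j|\le C_0\eta^3,\qquad\|\dot\Phi\|_\eta\le C_0(\eta\|\dot x\|_\eta+\|h\|_*).
\end{equation}

Assumptions 1 and 3 give $|g_j(0)|\le r\le\eta^4$. With Assumption 2 and Lemma \ref{gauss}(a), we have at $\delta=(b,c_j)$
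\begin{equation}\label{lin}
\begin{gathered}
g_j(\delta)=-I^{(j)}\delta+O(\eta^4),\qquad\nabla g_j(\delta)=-I^{(j)}+O(\eta^2),\\
D_j(g)A_j=-I^{(j)}_{\beta\gamma}(I^{(j)}_{\gamma\gamma})^{-1}+O(\eta^4).
\end{gathered}
\end{equation}
For unit vectors $u,u'\in\mathbb C^p$, any $h$, and any point of $\mathcal D$,
\begin{equation}\label{cauchy}
\av{u^\top\partial_ch_{j\beta}}+\av{u^\top\partial_bh_{j\beta}\,u'}+\av{\partial_bh_{j\gamma}\,u'}\le C\|h\|_* .
\end{equation}
To bound the first term, apply Cauchy's inequality on $|t|\le\rho/2$ to $t\mapsto(u^\top h_{j\beta}(b,c_j+tv_j))_j$, choosing the unit vectors $v_j$ to attain the norms of the rows $u^\top\partial_ch_{j\beta}$. For the other terms, vary $b+tu'$ instead. In particular $\av{u^\top D_j(h)}\le C\|h\|_*$. Cauchy's inequality and the last hypothesis on $G$ also give
\begin{equation}\label{local}
\max_j\|\partial_cG_{j\gamma}(b,c_j)\|\le C\eta^4 .
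\end{equation}

By \eqref{lin}, $(g+G)_{j\gamma}(\delta)=-I^{(j)}_{\gamma\beta}b-I^{(j)}_{\gamma\gamma}c_j+O(\eta^4)$, which is $O(\eta^2)$. Hence $|\Phi^j|\le C\eta^3$. When $G=0$, the braces in \eqref{phi0} equal $-\Ie^{(j)}b+O(\eta^4)$, so that $|\Phi_g^0(x)|\le C\eta^4$. The remaining part of $u^\top\Phi^0$ is the average over $j$ of
\[
u^\top A\{G_{j\beta}+D_j(g)A_jG_{j\gamma}+D_j(G)A_j(g+G)_{j\gamma}\}.
\]
This is $O(\eta^4)$ by the definition of $\|G\|_*$ and \eqref{cauchy}. The first two bounds in \eqref{point} follow.

For the third, put $E=\eta^2(|\dot b|+\av{\dot c_j})+\|h\|_*$. The total derivative of $(g+G)_j(b,c_j)$ is $y_j=-I^{(j)}(\dot b,\dot c_j)+\xi_j$, where
\[
\xi_j=(\nabla g_j+I^{(j)})(\dot b,\dot c_j)+\partial_bG_j\,\dot b+\partial_cG_j\,\dot c_j+h_j .
\]
By \eqref{lin}--\eqref{local} we have $\av{\xi_{j\gamma}}\le CE$. By \eqref{lin}, \eqref{cauchy} and the Cauchy--Schwarz inequality over $j$, we have $K^{-1}\sum_j|u^\top\xi_{j\beta}|\le CE$ for every unit $u$. Since $\dot\Phi^j=\dot c_j+A_jy_{j\gamma}$, it follows that $\av{\dot\Phi^j}\le C(|\dot b|+E)$. Next,
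\[
\dot\Phi^0=\Big[\dot b+\frac AK\sum_j\{y_{j\beta}+D_j(g)A_jy_{j\gamma}\}\Big]
+\frac AK\sum_j\{D_j(G)A_jy_{j\gamma}+D_j(h)A_j(g+G)_{j\gamma}\}.
\]
In the square brackets the leading terms in $\dot c_j$ cancel, and those in $\dot b$ add up to $(\mathrm{Id}-A\Ie)\dot b$. The brackets therefore have norm at most $CE$. Pairing the last sum with a unit vector and using \eqref{cauchy} bounds it by $C(\eta^4\av{y_{j\gamma}}+\|h\|_*)\le CE$. Thus $\|\dot\Phi\|_\eta\le C(E+\eta|\dot b|)$, which gives the third bound in \eqref{point}. The constant $C_0$ does not depend on $\eta$, so we may also require $\eta_0\le1/(12C_0)$.

\emph{Step 2: proof of (a).} We have $\phi_t=2\{1-t/(2T)\}_+-(1-t/T)_+$. On each circle centred at zero, $\mathcal T$ is therefore twice one Fej\'er mean minus another; it is the de la Vall\'ee Poussin mean. Fej\'er kernels are probability densities. So $\mathcal T$ multiplies the supremum over $|z|\le R$ of any seminorm by at most $3$.

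If $G$ is regular, Step 1 applies at $x=\tilde x(z)$ for every $|z|\le R$. Since $3RC_0=1/(2\eta)$, equations \eqref{taper} and \eqref{point} give $|\tilde b|\le\eta^3/2$ and $|\tilde c_j|\le\eta^2/2$. Differentiating \eqref{taper} gives
\[
\sup_{|z|\le R}\|\partial_h\tilde x\|_\eta\le\frac12\sup_{|z|\le R}\|\partial_h\tilde x\|_\eta+\frac{\|h\|_*}{2\eta}.
\]
The supremum is finite because $\partial_h\tilde x$ is a polynomial. This proves (a).

\emph{Step 3: proof of (b).} By the same estimates, the map $x\mapsto\mathcal T\{z\Phi_g(x)\}$ preserves the set of polynomials that send the disc $|z|\le R$ into $\mathcal D$. Starting from $0$, it reaches $\tilde x(\cdot\,;g)$ after $2T$ iterations. Hence $G=0$ is regular.

By \eqref{point}, the polynomial $z\Phi_g(\tilde x(z))$ has $\|\cdot\|_\eta$ norm at most $1$ on the disc, so its $t$th coefficient has norm at most $R^{-t}$. As $R\ge2$, we obtain
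\[
\|\tilde x(1)-\Phi_g(\tilde x(1))\|_\eta\le R^{-T},\qquad|Q(g)-\tilde b(1)|\le R^{-T}.
\]
The point $x^*=(\beta^*-\bar\beta,\gamma_1^*-\bar\gamma_1,\dots,\gamma_K^*-\bar\gamma_K)$ lies in $\mathcal D$, and Assumption 3 gives $\|x^*-\Phi_g(x^*)\|_\eta\le Cr^s$. By \eqref{point}, $\Phi_g$ is $1/2$-Lipschitz for $\|\cdot\|_\eta$ on the convex set $\mathcal D$. Hence $\|\tilde x(1)-x^*\|_\eta\le2(R^{-T}+Cr^s)$, which proves the first inequality.

For the second, part (a) and Cauchy's inequality give $\sum_{t=2}^T|\partial_hb_t(g)|\le2R^{-2}\|h\|_*/\eta\le C\eta\|h\|_*$. Finally,
\[
\partial_hb_1(g)=\frac AK\sum_j\{h_{j\beta}(0)+D_j(g)A_jh_{j\gamma}(0)+D_j(h)A_jg_{j\gamma}(0)\}.
\]
By \eqref{lin}, \eqref{cauchy} and $|g_j(0)|\le\eta^4$, this differs from $\lambda_0(h)$ by at most $C\eta^4\|h\|_*$. \hfill$\square$

\subsection*{Proof of Lemma \ref{stop}}
We use Lemma \ref{det} with $\eta=\eta_0$, so that $\eta$ and $R$ are constants. Let $w(\tau)$ be a complex Brownian motion such that $w(1)$ is standard complex normal. For a holomorphic polynomial $F$, It\^o's formula has no second-order term. Thus $F(w(\tau))$ is a martingale, and its real and imaginary parts have quadratic variation at most $\int_0^\tau|\nabla F(w(t))|^2dt$.

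Let $\tau_*$ be the first time at which one of the inequalities (R1)--(R3) for $G^{w(\tau)}$ becomes an equality. All of them are strict at $\tau=0$, and $G^{w(\tau)}$ is regular for $\tau\le\tau_*$. By Lemma \ref{det}(a), the equality at time $\tau_*$ occurs in (R1) or (R2). Put $\Lambda=\kappa_0/\eps_T$, where $\kappa_0$ is a small constant. We shall show that
\begin{equation}\label{exit}
\pr(\tau_*\le\Lambda)\le4e^{-5L}.
\end{equation}

\emph{Step 1: equality in (R1).} By L\'evy's maximal inequality, the probability that $\|G^{w(\tau)}\|_*$ reaches $\eta^4$ by time $\Lambda$ is at most $2\,\pr(\Lambda^{1/2}\|G^{w(1)}\|_*\ge\eta^4)$. Since $q/n+(p+5L)/N\le10\eps_T$, Lemma \ref{gauss}(b) bounds this by $2e^{-5L}$ when $\kappa_0$ is small.

\emph{Step 2: equality in (R2).} Fix $j$ and $z$ with $|z|=R$. For $c,v\in\mathbb C^q$ define
\[
X_{c,v}(w)=v^\top G^w_{j\gamma}\big(\tilde b(z;g+G^w),c\big).
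\]
This is a holomorphic polynomial in $w$ that vanishes at $w=0$. Suppose that $G^w$ is regular, $|c|\le\rho$ and $|v|\le1$. The derivative in a unit direction $\dot w$ is
\[
v^\top h_{j\gamma}(\tilde b,c)+v^\top\partial_bG^w_{j\gamma}(\tilde b,c)\,\partial_h\tilde b,\qquad h=G^{\dot w}.
\]
The first term is at most $Cn^{-1/2}$ by Lemma \ref{gauss}(a). In the second, the definition of $\|\cdot\|_*$ and Cauchy's inequality give $\|\partial_bG^w_{j\gamma}\|\le CK^{1/2}\|G^w\|_*\le CK^{1/2}$. Lemmas \ref{det}(a) and \ref{gauss}(a) give $|\partial_h\tilde b|\le CN^{-1/2}$. The factors $K^{1/2}$ cancel, and we obtain
\[
|\nabla_wX_{c,v}|\le Cn^{-1/2}.
\]
This bound does not involve $p$. The gradient is holomorphic in $c$ and linear in $v$, so it is $Cn^{-1/2}$-Lipschitz in $(c,v)$ on $|c|\le\rho/2$, $|v|\le1$.

A continuous martingale started at zero with quadratic variation at most $v_0^2$ has sub-Gaussian norm at most $Cv_0$. The process $(c,v)\mapsto X_{c,v}\{w(\tau_*\wedge\Lambda)\}$ therefore satisfies (F1) with constant $C(\Lambda/n)^{1/2}$. With probability at least $1-2e^{-y}$,
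\begin{equation}\label{track}
\sup_{|c|\le\rho/2,\,|v|\le1}|X_{c,v}\{w(\tau_*\wedge\Lambda)\}|\le C\{\Lambda(q+y)/n\}^{1/2}.
\end{equation}

As a function of $z$, $X_{c,v}$ is a polynomial of degree at most $2T^2$. By Bernstein's inequality for polynomials, its derivative on the disc $|z|\le R$ is at most $2T^2/R$ times its maximum there. That maximum is thus at most twice the maximum over $16T^2$ equally spaced points of the circle. Apply \eqref{track} to these points and all $j$, with $y=5L+\log(16KT^2)$. Since $(q+y)/n\le C\eps_T$, the right side of \eqref{track} is less than $\eta^4/2$ when $\kappa_0$ is small. So the probability that $\tau_*\le\Lambda$ with equality in (R2) is at most $2e^{-5L}$. This proves \eqref{exit}.

\emph{Step 3: the second moment.} Let $F(w)=P(g+G^w)-P(g)$. If $G^w$ is regular, Lemma \ref{det}(a) and Cauchy's inequality give $|\partial_hQ(g+G^w)|\le\sum_{t\ge1}R^{-t}\|h\|_*/\eta$. Hence $|\nabla F|\le CN^{-1/2}$, and
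\[
\E|F\{w(\tau_*\wedge\Lambda)\}|^2\le C\Lambda/N .
\]
Put $F_\Lambda=F\{w(\Lambda)\}$. It is a polynomial of degree at most $L$ in Gaussian variables. By the Cauchy--Schwarz inequality, (F4) and \eqref{exit},
\[
\E|F_\Lambda|^2\le\frac{C\Lambda}N+\|F_\Lambda\|_{L_4}^2\,\pr(\tau_*\le\Lambda)^{1/2}
\le\frac{C\Lambda}N+2(3e^{-5/2})^L\,\E|F_\Lambda|^2 .
\]
The last coefficient is less than $1/2$, so $\E|F_\Lambda|^2\le C\Lambda/N$. Homogeneous holomorphic polynomials of different degrees are orthogonal under the complex normal law. Therefore
\[
\sum_{k\ge1}\Lambda^k\,\E|P_k(G^{w(1)})|^2=\E|F_\Lambda|^2\le C\Lambda/N .
\]
Substituting $\Lambda=\kappa_0/\eps_T$ proves the lemma. \hfill$\square$

\subsection*{Proof of Lemma \ref{pilot}}
Put $m=\lceil n/\log^2(1/\eps)\rceil$ and $\eps'=p/(Km)+(q+\log N)/m$. For large $n$, $\eps\le\eps'\le\eps\log^2(1/\eps)\to0$. Let $k_0=\lceil C_1\log(1/\eps)\rceil$ for a large constant $C_1$. Each site uses $2k_0+1$ disjoint batches of size $m$. Let $\alpha$ be a small constant step size. By Assumption 4, the eigenvalues of $\mathrm{Id}-\alpha I^{(j)}(\theta)$ lie in $[0,\kappa]$, where $\kappa=1-\alpha/M<1$.

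\emph{Step 1: the common parameter.} Start at any point of $\mathcal B\times\mathcal G^K$ and take $k_0$ steps, each with a new batch. In each step, site $j$ computes its mean score $(u_j,v_j)\in\R^p\times\R^q$ at the current $(\beta,\gamma_j)$ and sends $u_j$. We replace $\beta$ by the projection of $\beta+\alpha K^{-1}\sum_ju_j$ onto $\mathcal B$, and $\gamma_j$ by the projection of $\gamma_j+\alpha v_j$ onto $\mathcal G$.

This is projected stochastic gradient ascent for the Hilbert norm $(|\beta|^2+\av{\gamma_j}^2)^{1/2}$. The population step fixes the true parameter and is $\kappa$-Lipschitz in this norm. The noise is conditionally centred, with second moment at most $C\{p/(Km)+q/m\}$. The mean squared errors thus satisfy $e_{k+1}\le\kappa^2e_k+C\eps'$. The final value $\bar\beta$ has $|\bar\beta-\beta^*|=O_P(\eps'^{1/2})$.

\emph{Step 2: the nuisance parameters.} Keep $\bar\beta$ fixed, and let each site take $k_0$ further steps in $\gamma_j$ with new batches. By (F3) with $y=\log N$, all the noise vectors have norm at most $C\eps'^{1/2}$, except with probability $2Kk_0/N=O(n^{-1}\log n)$. On that event, each step replaces the error $|\gamma_j-\gamma_j^*|$ by at most
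\[
\kappa|\gamma_j-\gamma_j^*|+C|\bar\beta-\beta^*|+C\eps'^{1/2}.
\]
The final values $\bar\gamma_j$ therefore give $\max_j|\delta_j^*|=O_P(\eps'^{1/2})$.

\emph{Step 3: the matrices.} Let $\hat H^{(j)}$ be the mean of $-\nabla^2\log f_j(Y_{ij};\bar\theta_j)$ over the last batch. It is positive semi-definite. Condition on the earlier batches. The mean of $\hat H^{(j)}$ is then $H^{(j)}=I^{(j)}(\bar\theta_j)$, and $\|H^{(j)}-I^{(j)}\|\le M|\delta_j^*|$. By (F3), $\max_j\|\hat H^{(j)}_{\gamma\gamma}-H^{(j)}_{\gamma\gamma}\|=O_P(\eps'^{1/2})$. Hence, with probability tending to one, the events $\mathcal E_j=\{\hat H^{(j)}_{\gamma\gamma}\succeq\mathrm{Id}/(2M)\}$ all occur. Put $A_j=(\hat H^{(j)}_{\gamma\gamma})^{-1}$ on $\mathcal E_j$, and $A_j=0$ otherwise. These matrices have the stated accuracy.

Let $\hat H=K^{-1}\sum_j(\hat H^{(j)}_{\beta\beta}-\hat H^{(j)}_{\beta\gamma}A_j\hat H^{(j)}_{\gamma\beta})$. For a unit vector $u\in\R^p$ put $\tilde u_j=(u,-(H^{(j)}_{\gamma\gamma})^{-1}H^{(j)}_{\gamma\beta}u)$. Then $|\tilde u_j|\le C$ and $(H^{(j)}\tilde u_j)_\gamma=0$. On $\bigcap_j\mathcal E_j$, completing the square gives
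\[
u^\top\hat Hu=\frac1K\sum_j\tilde u_j^\top\hat H^{(j)}\tilde u_j-\frac1K\sum_jB_j(u),\qquad
B_j(u)=(\hat H^{(j)}\tilde u_j)_\gamma^\top A_j(\hat H^{(j)}\tilde u_j)_\gamma .
\]
The first average is a quadratic form in $u$ built from $Km$ independent terms. By (F3), it differs from $K^{-1}\sum_ju^\top H^{(j)}_{\beta|\gamma}u$ by $O_P(\eps'^{1/2})$, uniformly in $u$.

For the second average we use the two bounds
\[
0\le B_j(u)\le2M|(\hat H^{(j)}\tilde u_j)_\gamma|^2,\qquad B_j(u)\le\tilde u_j^\top\hat H^{(j)}\tilde u_j .
\]
The second holds because $\hat H^{(j)}$ is positive semi-definite. Recall that $q\le m$. Apply (F3) in dimension $q$ to the first bound when $y\le m$, and in dimension one to the second when $y>m$. This gives $\pr\{mB_j(u)>C(q+y)\}\le2e^{-y}$ for all $y\ge0$, and so $\E\exp\{mB_j(u)/C\}\le e^{Cq}$. The sites are independent, hence
\[
\pr\Big\{m\sum_jB_j(u)>C(Kq+y)\Big\}\le e^{-y}.
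\]
The sum is a quadratic form in $u$. Its supremum over the unit sphere is at most twice its maximum over a $1/4$-net with at most $9^p$ points. Thus $\sup_uK^{-1}\sum_jB_j(u)=O_P(\eps')$, and we conclude that $\|\hat H-\Ie\|=O_P(\eps'^{1/2})$.

Finally put $A=\alpha\sum_{k=0}^{k_0-1}(\mathrm{Id}-\alpha\hat H)^k$. For large $C_1$, we have $\|A-\hat H^{-1}\|\le\eps$ with probability tending to one. A product with $\hat H$ is an average of products computed at the sites, and takes one round of $p$ numbers. A product with $A$ therefore takes at most $k_0$ such rounds. \hfill$\square$

\end{document}
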